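# Subset Sums of the Privacy Pattern Determine Arbitrage in Personalized Data Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data market of Zheng, Cao and Yoshikawa, $n$ owners sell privacy losses in fixed proportions, called a *pattern*, and prices must be arbitrage free on a *window* of accuracies. That guarantee covers buyers who combine answers linearly. We ask which patterns protect a window against buyers who may compute anything. For pattern-weighted queries with Laplace noise, the answer depends on the signed subset sums of the pattern. First, we give an attack that crosses a gap of ratio $G$ in these sums with $O(\log G)$ purchases, for every pattern and every real-valued query. Second, we prove a matching bound for adaptive buyers: under linear compensation, the best buyer saves a factor $\Theta(G/(1+\ln G))$, where $G$ is the widest gap in the window. Third, we show that a vanishing relative change to any pattern without very small entries limits the saving to a factor $1+o(1)$, under concave compensation, on a window of ratio $n^{(1/2-o(1))n}$. Finally, we show that the exponent $1/2$ is optimal.

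## 1 Introduction

### 1.1 Background

A broker of private data sells noisy query answers and compensates the owners for their privacy losses. Its prices should be *arbitrage free*: cheap answers should not combine into an expensive one [1].

Zheng, Cao and Yoshikawa [2] adapted this market to owners with different privacy bounds. They introduced two devices. A *pattern* $\rho$ fixes the proportions of the losses, so that a sale at level $\theta$ costs owner $i$ the loss $\rho_i\theta$. *Partial arbitrage freeness* restricts sales, and the guarantee, to a window $\theta^L\le\theta\le\theta^U$. They then search for an arbitrage-free pattern close to the one the owners prefer.

### 1.2 Gaps and Challenges

The definitions in [1, 2] allow only linear combinations of answers. In [2], however, each owner holds one of finitely many values, and a buyer can exploit this.

**Example 1.** Take the uniform pattern and a counting query. A level-$\theta$ answer has variance $2/\theta^2$. Rounding it to the nearest integer gives mean squared error $\sum_{k\ge1}(2k-1)e^{-\theta(k-1/2)}$. Hence a rounded level-8 answer beats a level-10 answer, and a rounded level-18 answer beats a level-100 answer.

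Two questions follow. The first is how far the attack extends. A real-valued query need not take values on any useful grid, and neither does a count weighted by a general pattern. The second is whether the broker can choose the pattern to stop the attack, and on how wide a window.

### 1.3 Contribution

First, we extend the attack to all patterns and all real queries (Theorem 1). Its cost does not depend on the number of owners or the size of the data domain. The main tool is a constant-rate Boolean code that remains decodable when the owners' codewords are added with real weights, provided that the signed sums of the weights have a gap.

Second, we show that such gaps are, up to constant factors, the only source of arbitrage beyond averaging (Theorem 2). For linear and superadditive compensation, on windows that start at a level of at most 1, we determine the best saving up to absolute constants. In general we determine it up to a logarithm of the gap.

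Third, we show how to repair a given pattern (Theorem 3) and prove that the resulting window is optimal in its exponent (Theorem 4). Thus unequal privacy losses, an obstacle to arbitrage-free pricing in [2], can protect prices that uniform losses cannot.

Sec. 2 sets up the market. Sec. 3 analyzes a given pattern, and Sec. 4 designs patterns. Sec. 5 discusses related work, and Sec. 6 concludes. The proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Preliminaries

**Database and queries:** A database is $D\in[d]^n$, with one row per owner. A query is $q\in\mathbb R^d$, with sensitivity $\Delta q=\max_lq_l-\min_lq_l$. It is *Boolean* if $q\in\{0,1\}^d$.

**Pattern:** A pattern is a public vector $\rho\in[0,1]^n$ with largest entry 1. We write
$$q_\rho(D)=\sum_i\rho_i\,q_{D[i]}.$$

**Perturbation:** A purchase of $q$ at level $\theta$ returns $q_\rho(D)$ plus fresh Laplace noise of scale $\Delta q/\theta$. Its variance is $2(\Delta q/\theta)^2$. Changing row $i$ changes its density by a factor of at most $e^{\rho_i\theta}$, so the privacy losses follow the pattern.

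This is the stretching mechanism of [3]. For the uniform pattern it is the mechanism of the UniformTrading protocol of [2]. For other patterns, [2] uses the Sample mechanism [4]. That mechanism also estimates a weighted sum, but its weights vary with $\theta$. Corollary 2 treats it separately.

**Notation:** The *error* of an estimate is its root mean squared error. The letters $c,C$ denote positive absolute constants.

### 2.2 Market Setup

**The broker:** Owner $i$ has an increasing compensation function $\mu_i$ with $\mu_i(0)=0$. The broker sells the levels in $W=[\theta^L,\theta^U]$ at the price used in [2],
$$P(\theta)=\sum_i\mu_i(\rho_i\theta).$$
We assume throughout:

- **(A1)** $\theta^L\|\rho\|_1\ge3$.
- **(A2)** $P(t')\le2(t'/t)^2P(t)$ for all $t\le t'$ in $W$.

Assumption (A1) makes every answer on sale better than a blind guess. Assumption (A2) holds for every partially arbitrage-free price, since a buyer can average $\lceil(t'/t)^2\rceil$ answers of level $t$.

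**The buyer:** A *strategy with budget $b$* buys arbitrary queries at levels in $W$ and outputs a number $T$. It may be adaptive, randomized and computationally unbounded, but it spends at most $b$ on every run. It *replaces* $(q,\theta)$ if
$$\max_D\ \mathbb E\,(T-q_\rho(D))^2\le2(\Delta q/\theta)^2 .$$
In particular, any bias counts against the buyer.

**Definition 1 (Arbitrage Factor).** The arbitrage factor $A=A(\rho,W,P)$ is the supremum of $P(\theta)/b$ over all $d$, all nonconstant $q\in\mathbb R^d$, all $\theta\in W$, and all strategies with budget $b$ that replace $(q,\theta)$.

Always $A\ge1$, and $A=1$ means that no buyer can save anything.

## 3 Arbitrage under a Given Pattern

**Definition 2 (Exposed Interval).** Let
$$Z_\rho=\{\,|s\cdot\rho| : s\in\{-1,0,1\}^n\,\}.$$
An interval $[\alpha,\beta]\subseteq W$ is *exposed* if $Z_\rho\cap(1/\beta,1/\alpha)=\emptyset$. The *gap* $G=G(\rho,W)\ge1$ is the largest ratio $\beta/\alpha$ of an exposed interval.

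The elements of $Z_\rho$ are the amounts by which a Boolean query can differ between two databases.

### 3.1 The Attack

**Theorem 1.** *Let $0<\tau\le g$ and suppose that $Z_\rho\cap(\tau,g)=\emptyset$. For every $d$ and every $q\in[0,1]^d$, there are a list of at most $C(1+\ln(g/\tau))$ queries in $[0,1]^d$ and a decoder with the following property. On any database $D$, if the listed queries are answered independently, each with error at most $g/4$, then the decoder estimates $q_\rho(D)$ with error at most $100\tau$.*

**Remark 1 (Intuition behind Theorem 1).** The buyer splits $q$ into $R\approx\log_2(g/\tau)$ binary digits. Each digit is a Boolean query, so the gap lets the buyer round its answer. Making each digit reliable by repetition takes about $R^2$ purchases in total. To reach $O(R)$, we encode the digits before buying them.

A code that is linear modulo 2 is unsuitable, because parities do not survive addition with real weights. We instead use *all* the binary digits of short sums. These are again Boolean queries, and they satisfy exact linear identities over $\mathbb R$.

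A map on bit strings acts on tuples of Boolean queries by acting separately at each $l\in[d]$.

**Lemma 1.** *Let $\gamma=2^{-16}$. For every power of two $R$ there is a map $f_R:\{0,1\}^R\to\{0,1\}^{4R}$ with the following property. Let $g>400\tau>0$. Let $\nu$ be a linear functional on $\mathbb R^d$ for which every Boolean query $h$ is either* small*, meaning $|\nu(h)|\le\tau$, or* large*, meaning $|\nu(h)|\ge g$. If one of the Boolean queries $h_1,\dots,h_R$ is large, then at least $\gamma R$ of the queries $f_R(h_1,\dots,h_R)$ are large.*

### 3.2 The Arbitrage Factor

Define, with suprema over exposed intervals $[\alpha,\beta]$,
$$\Lambda=\sup\frac{P(\beta)}{P(\alpha)\,(1+\ln(\beta/\alpha))},\qquad \Lambda^+=\sup\frac{P(\beta)}{P(\alpha)}.$$

**Theorem 2.** *For every pattern, window and price,*
$$c\Lambda\le A\le C\Lambda^+.$$
*If, in addition, $P$ is superadditive and $\theta^L\le1$, then*
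$$c\Lambda\le A\le C\Lambda .$$

**Remark 2.** The lower bound is attained against every nonconstant query, by a bundle fixed in advance. In the second case, therefore, neither adaptivity nor a favorable target query gains more than a constant factor. In all cases $\Lambda^+\le(1+\ln G)\Lambda$, and (A2) gives $\Lambda^+\le2G^2$.

For $p\ge1$, the function $x^p/(1+\ln x)$ is nondecreasing on $[1,\infty)$. This gives the following.

**Corollary 1 (of Theorem 2).** *Let $\mu_i(\epsilon)=c_i\epsilon^p$ with $1\le p\le2$, and let $\theta^L\le1$. Then*
$$A=\Theta\!\left(\frac{G^p}{1+\ln G}\right).$$

**Example 2.** Let $m\ge5$ owners have weight 1 and another $m$ have weight $\phi$. Take $W=[1,m]$ and linear compensation.

- If $\phi=3/5$, then $[5,m]$ is exposed, so $A=\Omega(m/\ln m)$.
- If $\phi=(\sqrt5-1)/2\approx0.618$, then $\phi^j=|F_j\phi-F_{j-1}|$, where $F_j\le\phi^{1-j}$ are the Fibonacci numbers. Thus $\phi^j\in Z_\rho$ whenever $\phi^{j-1}\ge1/m$. So $G\le1/\phi$ and $A=O(1)$.

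### 3.3 Consequences for Existing Protocols

**UniformTrading:** Here $Z_\rho=\{0,1,\dots,n\}$. If $\theta^L\le1$ and $\theta^U\ge2$, then $G=\theta^U$. Under linear compensation, $A=\Theta(\theta^U/\ln\theta^U)$.

**PersonalizedTrading:** The Sample mechanism keeps row $i$ independently with probability
$$\pi_i(\theta)=\frac{e^{\rho_i\theta}-1}{e^\theta-1},$$
and then adds Laplace noise of scale $\Delta q/\theta$. For $q\in[0,1]^d$, its answer has mean $\sum_i\pi_i(\theta)q_{D[i]}$ and variance at most
$$V(\theta)=\sum_i\pi_i(\theta)(1-\pi_i(\theta))+2/\theta^2 .$$
The protocol quotes the variance $V(\theta)$ for queries of sensitivity 1 and requires $V$ to be decreasing.

**Corollary 2 (of Theorem 1).** *Take any pattern for which $V$ is decreasing, and define $\theta_0$ by $V(\theta_0)=1/25$. For every $\theta\ge\theta_0$ and $q\in[0,1]^d$, at most $C\ln\theta$ Sample answers of level $\theta_0$ estimate the mean of the level-$\theta$ answer with mean squared error at most $V(\theta)$.*

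Thus no such pattern lets the Sample mechanism sustain prices that grow faster than $\ln\theta$. This does not contradict the theorems of [2], which concern linear buyers.

## 4 Arbitrage-Resistant Patterns

### 4.1 Repairing a Pattern

We return to the mechanism of Sec. 2. As in [2], the owners' privacy bounds determine a preferred pattern $\rho^0$, and the broker looks for a safe pattern nearby.

**Theorem 3.** *There is a sequence $U_n=n^{(1/2-o(1))n}$ such that the following holds for all large $n$. For every pattern $\rho^0$ with all entries at least $n^{-1/3}$, there is a pattern $\rho$ with*
$$(1-3/\ln n)\,\rho_i^0\le\rho_i\le\rho_i^0\quad\text{for all } i$$
*such that, on the window $W=[n^{-1/2},U_n]$:*

1. *$G\le2$, and hence $A\le C$ for every price satisfying (A2);*
2. *$A\le1+C/\ln n$ whenever all the $\mu_i$ are concave.*

**Remark 3.** The repair increases no owner's privacy loss at a given level, and it does not depend on the compensation functions. Part 2 covers the four basic compensation functions in the experiments of [2]. Part 1 also covers superadditive ones such as $\epsilon^2$.

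For part 2, one signed sum at each scale is not enough. We arrange that, at every scale, the subset sums fill a long interval finely, and then apply the next lemma.

**Lemma 2.** *Suppose that every point of some interval of length $\ell$ is within $\delta$ of a subset sum of $\rho$. Let $\Delta q=1$ and $B\ge4/\ell$. A strategy whose purchased levels always sum to at most $B$ has, on some database, error at least*
$$\frac{\sqrt2}{B}\,e^{-B\delta}\sqrt{1-\frac4{B\ell}}\;-\;\delta .$$

### 4.2 The Widest Window

**Theorem 4.** *Uniformly over all patterns and windows, as $n\to\infty$,*
$$\theta^U/\theta^L\le(G\sqrt n)^{(1+o(1))n}.$$
*In particular, fix $p,\xi>0$ and suppose that $P(t')/P(t)\ge(t'/t)^p$ for $t\le t'$. If $\theta^U/\theta^L\ge n^{(1/2+\xi)n}$, then every pattern has $A\ge n^{p\xi-o(1)}$.*

**Remark 4.** Under linear compensation, Theorems 3 and 4 give a sharp threshold. Below the exponent $1/2$, a suitable pattern and window make the buyer's relative saving vanish. Above it, every pattern allows a saving by a factor polynomial in $n$.

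## 5 Related Work

Li et al. [1] priced noisy linear queries over a real-valued database. They noted that nonlinear estimators can matter for non-Gaussian noise, and restricted their analysis to linear ones. Zheng et al. [2] kept this restriction. Lin and Kifer [5] and Deep and Koutris [6] gave arbitrage conditions for general queries. Recently, Wu et al. [7] expressed the known conditions for query and model pricing through Blackwell dominance and studied revenue maximization. To our knowledge, no earlier work determines how the saving of an unrestricted buyer depends on the privacy pattern.

Several of our tools have known origins. The recursion in Lemma 1 is Spielman's [8], with each parity check replaced by the binary digits of a sum. Splitting values into digits is used in over-the-air computation [9], and linear codes protect sums formed with equal weights [10]. Lemma 1 requires only a gap in the signed sums of the weights. The upper bounds in Theorem 2 use the standard two-point method [11]. Lemma 2 is a discrete, finite-interval version of the optimality of Laplace noise under Lipschitz privacy [12].

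The constant $1/2$ also has a precedent. The longest geometrically increasing sequence of subset sums of $n$ reals has length $(\frac12+o(1))n\log_2n$; see [13, 14, 15]. The upper bound is due to Goemans, and Theorem 4 adapts his polyhedral argument. The matching examples go back to Goldmann and to Håstad's Fourier construction [16]. Theorem 3 also uses characters of the cube. What it adds is a positive vector close to a prescribed one, with long, fine chains of subset sums at every intermediate scale.

## 6 Conclusion

Against unrestricted buyers, a window of prices is safe to the extent that the signed subset sums of the pattern occupy its scales. We determined the cost of a gap and the widest window that $n$ owners can protect.

These results are information-theoretic. The constants in the general attack are large, and its decoder searches over databases. The repair uses weights of high precision, and the top of its window lies far beyond practical privacy levels. It remains open what a polynomial-time buyer can save under a general pattern.

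## A Missing Proofs

Adding a constant to a query shifts $q_\rho(D)$ by a known amount, and rescaling a query does not change its price. We may therefore normalize a nonconstant target so that $\min_lq_l=q_{l_0}=0$ and $\max_lq_l=q_{l_1}=1$.

### Proof of Lemma 1

**Expanding partitions.** Let $N\ge2^{16}$ be a power of two. We claim that there are eight partitions of $[N]$ into blocks of size 128 such that every $S\subseteq[N]$ with $|S|\le\gamma N$ meets at least $2|S|$ of the blocks in exactly one element.

Choose the partitions independently and uniformly. Fix $S$ of size $s\le\gamma N$, and reveal the positions of its elements one at a time in each partition. Call one of these $8s$ placements a *repeat* if its block has already been hit. Given the past, a repeat has probability at most $127s/(N-s)\le128s/N$. If there are fewer than $3s$ repeats, at least $8s-2\cdot3s=2s$ blocks are hit exactly once. So the probability that some $S$ fails is at most
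$$\sum_{1\le s\le\gamma N}\Big(\frac{eN}{s}\Big)^s2^{8s}\Big(\frac{128s}{N}\Big)^{3s}\le\sum_{s\ge1}(2^{29}e\gamma^2)^s=\sum_{s\ge1}(e/8)^s<1 .$$
This proves the claim.

**One layer.** Fix such partitions, which have $N/16$ blocks in total. Let $E_N:\{0,1\}^N\to\{0,1\}^{N/2}$ output the eight binary digits of the sum over each block. Apply it to Boolean queries $h_1,\dots,h_N$. The digit queries $h'_0,\dots,h'_7$ of a block satisfy
$$\sum_{i\in\text{block}}\nu(h_i)=\sum_{t=0}^72^t\nu(h'_t).$$
If exactly one input of the block is large, the left side has absolute value at least $g-127\tau>255\tau$. Then some digit is large. Hence:

$(*)$ If exactly $s\le\gamma N$ inputs of $E_N$ are large, then at least $2s$ outputs are large.

**Recursion.** For $R\le2^{16}$, let $f_R$ repeat its input four times. This suffices because $\gamma R\le1$. For larger $R$, put
$$f_R(x)=\big(x,\ z,\ E_{2R}(z)\big),\qquad z=f_{R/2}(E_R(x)).$$
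The three parts have lengths $R$, $2R$ and $R$.

Suppose that $x$ has a large entry. If it has at least $\gamma R$, we are done. Otherwise $E_R(x)$ has a large entry by $(*)$, so $z$ has at least $\gamma R/2$ by induction. If $z$ has at least $\gamma R$, we are done. Otherwise $(*)$ gives at least $\gamma R$ large entries in $E_{2R}(z)$. ∎

### Proof of Theorem 1

Put $X=g/\tau$ and $y=q_\rho(D)$. If $X\le400$, a single answer to $q$ suffices. Otherwise, let $R$ be the least power of two with $2^R\ge X$. Write
$$q=\sum_{r=1}^R2^{-r}h_r+2^{-R}\tilde q,$$
with $h_r$ Boolean and $\tilde q\in[0,1]^d$. Let $(k^1,\dots,k^{4R})=f_R(h_1,\dots,h_R)$.

**Purchases.** Fix an odd constant $m$ with $p_0:=(3/4)^{m/2}\le2^{-16/\gamma}$.

- Buy each $k^j$ exactly $m$ times, and let $Y_j$ be the median answer.
- Buy $\tilde q$ once, obtaining $\tilde Y$.
- Buy $q$ three times, and let $Y_0$ be the median answer.

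This makes $O(\ln X)$ purchases.

**Decoder.** Say that a database $D'$ *fits* if $|Y_j-k^j_\rho(D')|\ge g/2$ for fewer than $\gamma R/2$ indices $j$. Let $\hat D$ be the first database that fits, in some fixed order, or an arbitrary one if none does. Put
$$T_0=\sum_r2^{-r}(h_r)_\rho(\hat D)+2^{-R}\tilde Y .$$
Output the point $T$ of $[Y_0-H,Y_0+H]$ nearest to $T_0$, where $H=gX$.

**The true database usually fits.** By Markov's inequality, an answer is off by $g/2$ or more with probability at most $1/4$. By the Chernoff bound, the same happens to a median $Y_j$ with probability at most $p_0$. The medians are independent. So the event $F$ that $D$ does not fit has
$$\Pr[F]\le2^{4R}p_0^{\gamma R/2}\le2^{-4R}\le X^{-4}.$$

**The error outside $F$.** Outside $F$, both $D$ and $\hat D$ fit. Let $\nu(h)=h_\rho(\hat D)-h_\rho(D)$. For Boolean $h$ we have $|\nu(h)|\in Z_\rho$, so $h$ is small or large. Since both databases fit, fewer than $\gamma R$ of the $k^j$ are large. By Lemma 1, every $h_r$ is small. Writing $\|\cdot\|$ for the $L^2$ norm, we get
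$$\|(T_0-y)\mathbf 1_{F^c}\|\le\tau+2^{-R}g/4\le2\tau .$$

**Clipping.** Comparing $T$ with the projection of $y$ onto the same interval gives
$$|T-y|\le(|Y_0-y|-H)_++\min\{|T_0-y|,\,2H\}.$$
The median of three answers satisfies $\Pr[|Y_0-y|>t]\le3\big(g/(4t)\big)^4\le(g/t)^4$. Hence
$$\mathbb E(|Y_0-y|-H)_+^2\le\int_H^\infty2t\,(g/t)^4\,dt=g^4/H^2=\tau^2 .$$
Altogether, $\|T-y\|\le\tau+2\tau+2H\sqrt{\Pr[F]}\le5\tau$. ∎

### Proof of Theorem 2

**Lower bound.** Let $[\alpha,\beta]$ be exposed. If $\beta\le100\alpha$, then $P(\beta)/P(\alpha)\le2\cdot10^4$ by (A2), and $A\ge1$ suffices.

Otherwise, apply Theorem 1 with $g=1/\alpha$ and $\tau=1/\beta$. For a query in $[0,1]^d$, the mean of 32 answers at level $\alpha$ has error at most $g/4$. So a budget of $CP(\alpha)(1+\ln(\beta/\alpha))$ achieves error $100/\beta$. This replaces $(q,\beta/100)$, whose price is at least $P(\beta)/(2\cdot10^4)$ by (A2).

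**Upper bounds.** Let a strategy with budget $b$ replace $(q,\theta)$. Without purchases, the worst-case error is at least $\|\rho\|_1/2$, which exceeds $\sqrt2/\theta$ by (A1). Hence $b\ge P(\theta^L)$. If $\theta\le10\theta^L$, then $P(\theta)/b\le200$, which suffices because $\Lambda,\Lambda^+\ge1$.

Assume that $\theta>10\theta^L$, and put
$$\beta=\theta/10,\qquad z=\min\{x\in Z_\rho:x\ge1/\beta\},\qquad \alpha=\max\{\theta^L,1/z\}.$$
The minimum exists by (A1), since $\|\rho\|_1\in Z_\rho$. The interval $[\alpha,\beta]$ is exposed, and $P(\theta)\le200P(\beta)$.

Write $z=s\cdot\rho$. Define two databases by letting $(D[i],D'[i])$ be $(l_0,l_1)$, $(l_1,l_0)$ or $(l_0,l_0)$ when $s_i$ is $1$, $-1$ or $0$, respectively. Every query $q'$ then satisfies
$$q'_\rho(D')-q'_\rho(D)=z\,(q'_{l_1}-q'_{l_0}).$$

Let $K$ be the Kullback–Leibler divergence between the buyer's transcripts on $D$ and $D'$. Thresholding $T$ midway between $q_\rho(D)$ and $q_\rho(D')$ gives a test whose two error probabilities are each at most $8/(z\theta)^2$. By the Bretagnolle–Huber inequality [11, Ch. 2], the two error probabilities of any test sum to at least $e^{-K}/2$. Since $z\ge1/\alpha$ and $100/32>e$,
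$$K\ge\ln\frac{(z\theta)^2}{32}\ge1+\ln(\beta/\alpha).\tag{1}$$

Two Laplace laws of equal scale, shifted by $u\ge0$ times that scale, have divergence $u+e^{-u}-1\le\min\{u,u^2\}$. By the chain rule, with the sum taken over the purchased levels $t$,
$$K\le\mathbb E_D\sum_t\min\{zt,(zt)^2\}.\tag{2}$$

*General prices.* We show that $b\ge P(\alpha)/2$, which gives $A\le400\Lambda^+$. This is clear if $\alpha=\theta^L$ or $b\ge P(\alpha)$. Otherwise $z=1/\alpha$ and every purchased level has $t<\alpha$. Then (A2) gives $(zt)^2\le2P(t)/P(\alpha)$. By (1) and (2), $1\le K\le2b/P(\alpha)$.

*Superadditive prices with $\theta^L\le1$.* The partial sums of $\rho$ rise from 0 to at least $3/\theta^L$ in steps of at most $1\le1/\theta^L$. One of them lies in $[1/\theta^L,2/\theta^L]$. So $z\le2/\theta^L$, and hence $z\le2/\alpha$.

For $t\ge\alpha$, superadditivity gives $P(t)\ge\lfloor t/\alpha\rfloor P(\alpha)\ge tP(\alpha)/(2\alpha)$. Using (A2) for $t\le\alpha$, we obtain, for all $t\in W$,
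$$\min\{zt,(zt)^2\}\le4\min\{t/\alpha,(t/\alpha)^2\}\le8P(t)/P(\alpha).$$
By (1) and (2), $b\ge P(\alpha)(1+\ln(\beta/\alpha))/8$. Thus $A\le1600\Lambda$. ∎

### Proof of Corollary 2

The function $V$ is continuous, tends to $\infty$ at 0, and tends to 0 at $\infty$. So $\theta_0$ exists, and $\theta_0\ge\sqrt{50}$.

Let $\sigma$ be the indicator vector of $\{i:\rho_i=1\}$. Then $\pi(\theta)\to\sigma$ as $\theta\to\infty$. For $\theta\ge\theta_0$ we have $V(\theta)<1/4$, so no $\pi_i(\theta)$ equals $1/2$. By continuity, each $\pi_i(\theta)$ lies on the same side of $1/2$ as $\sigma_i$. Therefore
$$\|\pi(\theta)-\sigma\|_1=\sum_i\min\{\pi_i,1-\pi_i\}\le2V(\theta).$$

Consequently, a level-$\theta_0$ answer to $q'\in[0,1]^d$ estimates $q'_\sigma(D)$ with mean squared error at most $1/25+(2/25)^2<1/16$. Apply Theorem 1 to the pattern $\sigma$, with $g=1$ and $\tau=\sqrt{V(\theta)}/200$. It uses $O(\ln\theta)$ purchases, because $V(\theta)\ge2/\theta^2$. The error about the mean of the level-$\theta$ answer is at most
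$$\sqrt{V(\theta)}/2+2V(\theta)\le\sqrt{V(\theta)}.\qquad∎$$

### Proof of Lemma 2

Let $I$ be the interval. For $y\in I$, take a subset whose weight is nearest to $y$, breaking ties in a fixed order. Let $D_y$ have value $l_1$ on this subset and $l_0$ elsewhere. Then $|q_\rho(D_y)-y|\le\delta$.

Between $D_y$ and $D_{y'}$, any query $q'$ changes by at most $\Delta q'\,(|y-y'|+2\delta)$. Multiplying the Laplace density ratios along a transcript gives, for every event $E$,
$$\Pr\nolimits_{y'}[E]\ge e^{-B(|y-y'|+2\delta)}\Pr\nolimits_y[E].$$
Whenever $t>0$ and $u\pm t\in I$, it follows that
$$\Pr\nolimits_{u-t}[T\ge u]+\Pr\nolimits_{u+t}[T<u]\ge e^{-B(t+2\delta)}.$$

Now let $y$ be uniform on $I$. Integrating over $u$ yields
$$\Pr[|T-y|\ge t]\ge(1-2t/\ell)\,e^{-B(t+2\delta)},$$
which holds trivially for $t>\ell/2$ as well. Multiplying by $2t$ and integrating over $t>0$,
$$\mathbb E(T-y)^2\ge e^{-2B\delta}\,\frac2{B^2}\Big(1-\frac4{B\ell}\Big).$$
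Replacing $y$ by $q_\rho(D_y)$ lowers the $L^2$ norm by at most $\delta$. The worst-case error is at least this average error. ∎

### Proof of Theorem 3

Put $\omega=\ln n$ and $\eta=1/\omega$. All estimates below are uniform in $\rho^0$, and $n$ is large.

**Blocks.** Set aside one owner with $\rho_i^0=1$. Give each other owner a *base weight*, namely the power of $1-\eta$ in the interval $\big((1-\eta)^2\rho_i^0,\ (1-\eta)\rho_i^0\big]$. There are $O(\omega^2)$ distinct base weights.

Let $k=\lfloor\log_2(n/\omega^3)\rfloor$. Group owners of equal base weight into blocks of size $2^k$, which leaves $O(n/\omega)$ owners outside the blocks. Those owners keep the weight $\rho_i^0$. Identify each block with $\{-1,1\}^k$, and write $\chi_S(x)=\prod_{r\in S}x_r$.

**Weights.** Let $k_0=\lfloor k/2-k^{2/3}\rfloor$. A $1-o(1)$ fraction of the sets $S\subseteq[k]$ have $|S|\ge k_0$. List all pairs of a block and such a set as $(\mathcal B_j,S_j)$, for $j=1,\dots,J$. Go block by block, and within each block in nonincreasing order of $|S_j|$. Then $J=(1-o(1))n$ and $S_1=[k]$. Define
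$$\lambda=2^{k_0-1}/\omega^2=n^{1/2-o(1)},\qquad u_j=n^{-2/5}\lambda^{1-j},\qquad w_j=2^{|S_j|-k-1}u_j .$$
For an owner $x$ in a block $\mathcal B$ of base weight $\bar\rho$, set
$$\rho_x=\bar\rho+\sum_{j:\,\mathcal B_j=\mathcal B}w_j\,\chi_{S_j}(x).$$
Since $\sum_jw_j\le u_1\le\eta\rho_i^0$ for every $i$, we have $(1-3\eta)\rho_i^0\le\rho_i\le\rho_i^0$. So $\rho$ is a pattern, and (A1) holds for $\theta^L=n^{-1/2}$.

**A chain of subset sums for each $j$.** Fix $j$ and write $S=S_j$. For $a\in\{-1,1\}^S$, consider the subcube of $\mathcal B_j$ that agrees with $a$ on $S$. A character whose set is not contained in $S$ sums to zero on it. So its total weight is
$$2^{k-|S|}\Big(\bar\rho+\sum_{j':\,\mathcal B_{j'}=\mathcal B_j,\ S_{j'}\subseteq S}w_{j'}\chi_{S_{j'}}(a)\Big).$$

Pair the subcubes with $\chi_S(a)=1$ with those with $\chi_S(a)=-1$. In the difference of the two weights of a pair, the base weight cancels and the term $j'=j$ contributes $u_j$. Every other term has $j'>j$ and contributes at most $u_{j'}$ in absolute value. Since $\sum_{j'>j}u_{j'}\le u_j/2$, the difference lies in $[u_j/2,3u_j/2]$.

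The subcubes are disjoint. Start from the union of those with $\chi_S(a)=-1$, and swap the pairs one at a time. This gives an increasing chain of subset sums with $2^{|S|-1}$ steps, each in $[u_j/2,3u_j/2]$.

**Every level is covered.** We have $1/(\omega u_J)=n^{(1/2-o(1))n}$. Let $U_n$ be the least value of this quantity over all admissible $\rho^0$. For $\theta\in W$, put $t=1/\theta$, and take the least $j$ with $\omega u_j\le t$.

- If $j\ge2$, then $t<\omega\lambda u_j$. The chain spans a length of at least $2^{k_0-2}u_j\ge\omega t/2$.
- If $j=1$, the chain spans a length of at least $2^{k-2}n^{-2/5}\ge\omega n^{1/2}\ge\omega t$.

In both cases, the steps are at most $3t/(2\omega)$ and the span is at least $\omega t/2$.

**Part 1.** The distances from the first element of the chain to the others belong to $Z_\rho$, and one of them lies in $(t,2t)$. This holds for every $t$ with $1/t\in W$, so $G\le2$. Theorem 2 and (A2) give $A\le C$.

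**Part 2.** Apply Lemma 2 with
$$\delta=t/\omega,\qquad \ell=\omega t/2,\qquad B=(1-\kappa)\theta,$$
where $0<\kappa\le1/2$. The resulting lower bound on the error is
$$\frac{\sqrt2}{\theta}\cdot\frac{1-O(1/\omega)}{1-\kappa},$$
with an absolute implied constant. For $\kappa=C'/\omega$ and a large enough constant $C'$, it exceeds $\sqrt2/\theta$. So any strategy that replaces $(q,\theta)$ has a run whose levels sum to more than $B$.

The price $P$ is increasing and concave with $P(0)=0$, and hence subadditive. That run therefore costs at least $P(B)\ge(1-\kappa)P(\theta)$. Thus $A\le1/(1-\kappa)$. ∎

### Proof of Theorem 4

Put $X=\theta^U/\theta^L$, $H=2G$ and $M=\lceil\ln n\rceil\ge3$. We may assume that $X\ge H$. By the definition of $G$, every interval $(x,Hx)\subseteq[1/\theta^U,1/\theta^L]$ meets $Z_\rho$.

Choose $z_0\in Z_\rho\cap(1/\theta^U,H/\theta^U)$. As long as $MHz_{j-1}\le1/\theta^L$, choose
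$$z_j\in Z_\rho\cap(Mz_{j-1},MHz_{j-1}).$$
If $z_m$ is the last element chosen, then $X\le MH^2z_m/z_0$.

Write $z_j=s_j\cdot\rho$ with $s_j\in\{-1,0,1\}^n$, and let $a_j=\lfloor z_j/z_{j-1}\rfloor\in[M,MH]$. The system
$$s_0\cdot x\ge1,\qquad(s_j-a_js_{j-1})\cdot x\ge0\quad(1\le j\le m)$$
has the solution $\rho/z_0$. Its coefficients are integers of absolute value at most $MH+1$.

A minimal face of this polyhedron is the solution set of some of these constraints taken as equalities. Take a basic solution of those equalities. By Cramer's rule and Hadamard's inequality, it satisfies $|x_i|\le((MH+1)\sqrt n)^n$ for all $i$. Hence
$$\prod_{j=1}^ma_j\le s_m\cdot x\le n\big((MH+1)\sqrt n\big)^n .$$

Since $a_j\ge M\ge3$, we have $z_j/z_{j-1}\le a_j+1\le a_j^{1+1/M}$. Therefore
$$\ln X\le\ln(MH^2)+\Big(1+\frac1M\Big)\Big(\ln n+n\ln\big((MH+1)\sqrt n\big)\Big)\le(1+o(1))\,n\ln(G\sqrt n).$$

If $X\ge n^{(1/2+\xi)n}$, it follows that $G\ge n^{\xi-o(1)}$. Subintervals of exposed intervals are exposed, so some exposed interval has ratio $n^{\xi-o(1)}$. The lower bound of Theorem 2 then gives $A\ge n^{p\xi-o(1)}$. ∎
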